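# Detect First, Explore Later: Three Prices of Baseline Protection in Matroid Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner protects a baseline if its expected excess loss over that baseline is at most a constant. We determine the regret that this requirement costs in semi-bandit learning of $m$-subsets of $d\ge8m$ arms, up to logarithmic factors, for every baseline that covers all arms and every long enough horizon. The upper bounds hold on all real-representable matroids. There are three different prices. If $d=\Theta(m)$ and most arms have coverage $\delta$, protection costs $m\sqrt{T/\delta}$ under adaptive losses. It costs $m^{3/4}\sqrt{T/\delta}$ under oblivious or i.i.d. losses, for a learner whose protection holds against adaptive ones. It costs $m^{1/2}\sqrt{T/\delta}$ if protection is needed only against oblivious losses. The middle price is a signal-detection rate. Our algorithm, SEED, attains it by profiting from deviations too small to see on any one arm and reinvesting the profit in exploration. It also has polylogarithmic gap-dependent regret.

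## 1 Introduction

In a combinatorial semi-bandit problem, a learner repeatedly picks a feasible set of $m$ out of $d$ arms, pays the sum of their losses, and sees the loss of each arm it picked. Regret of order $\sqrt{mdT}$ to the best fixed action is achievable against an adversary (Audibert et al., 2014). For $m$-subsets it is unavoidable already under i.i.d. losses (Lattimore et al., 2018). The minimax rate therefore does not depend on how the losses are generated.

Suppose now that a randomized rule is already in service and that the learner may lose very little against it. Hu, Cai and Vlatakis-Gkaragkounis (2026a) brought this requirement, *baseline protection*, to semi-bandits. They assume that the baseline selects each arm with probability at least $\delta$, and they let it supply observations until a better action emerges. With $N$ actions, their algorithm DUET has logarithmic regret to the baseline, adversarial regret $\widetilde O(m\sqrt{T\log N/\delta})$, and stochastic regret $\widetilde O(m^2\log N/(\delta\Delta))$ for gap $\Delta$. They leave open the right dependence on coverage and on $m$.

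There is a natural guess. The baseline observes a rare arm $\delta T$ times, which leaves its cumulative loss uncertain by $\sqrt{T/\delta}$. An action has $m$ arms, so the price should be $m\sqrt{T/\delta}$. This guess presumes a positive answer to the following question.

> *Must a protected learner wait until the baseline's observations reveal which arms are better?*

**Our contributions in the context of related work.** The answer is yes under adaptive losses and no otherwise. Let $\delta_1\le\dots\le\delta_d$ be the baseline's arm probabilities, and define the prices of *estimation*, *detection* and *sampling*:

$$
V_{\rm est}=\max_j\frac{\min\{j,m\}^2}{\delta_j},\qquad
V_{\rm det}=\max_j\frac{\min\{j,m\}\min\{\sqrt j,m\}}{\delta_j},\qquad
V_{\rm sam}=\max_j\frac{\min\{j,m\}}{\delta_j}.
$$

**Theorem (informal version of Theorems 1–3).** *On $m$-subsets, for every covering baseline, the least regret compatible with constant baseline regret is $\widetilde\Theta(\sqrt{T(md+V)})$. Here $V=V_{\rm est}$ if both guarantees must hold against adaptive losses, $V=V_{\rm det}$ if only protection must, and $V=V_{\rm sam}$ if neither must. One algorithm attains the first two rates at once.*

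*Table 1: Regret when $d=8m$ and $7m$ arms have coverage $\delta$. Logarithms and an additive $m^2/\delta$ are omitted.*

| Protected against | Losses | DUET | Optimal (this paper) |
|---|---|---|---|
| adaptive | adaptive | $m^{3/2}\sqrt{T/\delta}$ | $m\sqrt{T/\delta}$ |
| adaptive | oblivious or i.i.d. | $m^{3/2}\sqrt{T/\delta}$ | $m\sqrt T+m^{3/4}\sqrt{T/\delta}$ |
| oblivious | oblivious or i.i.d. | $m^{3/2}\sqrt{T/\delta}$ | $m\sqrt T+m^{1/2}\sqrt{T/\delta}$ |
| adaptive | i.i.d., gap $\Delta$ | $m^3/(\delta\Delta)$ | $(m+\sqrt m/\delta)/\Delta$ |

Constant regret to a baseline, obtained by raising the stakes as gains accumulate, goes back to Even-Dar et al. (2008) under full information. In multi-armed bandits it forces linear regret for a deterministic baseline (Lattimore, 2015). Müller et al. (2025) achieved it for covering baselines and proved a regret lower bound of order $\sqrt{T/\delta}$. Hu et al. (2026b) allow delayed feedback. For $m=1$ all three prices equal $1/\delta_1$, so the separation is invisible in that setting. Katariya et al. (2019) used exchanges for conservative exploration under a per-round constraint.

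We borrow the Prod update (Cesa-Bianchi et al., 2007; Koolen and van Erven, 2015), the exploration bonus of Exp3.P (Auer et al., 2002), and determinantal measures on bases (Barthe, 1998; Lyons, 2003). For unconstrained play we use the hybrid FTRL of Zimmert et al. (2019), with the monotone regret certificate of Hu et al. (2026a). That detection is easier than estimation is classical (Baraud, 2002; Ingster and Suslina, 2003). Our contribution is to turn detection into gains that pay for learning, and to show that the resulting rate is optimal.

### 1.1 Key idea and technical contributions: seed money and reinvestment

SEED keeps an unbiased ledger of its gain over the baseline and never risks more than the ledger holds.

*Detection provides the first gains.* Suppose that $m$ rare arms each deviate by $m^{-1/4}$ times the noise level. No single deviation is visible, but their sum of squares is. The corresponding chi-square statistic is also the payoff of a bet on each arm's running sum. A determinantal representation of the baseline turns this bet into a feasible change of the arm probabilities.

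*Reinvestment multiplies them.* These small gains pay for intensive exploration of a few random arms. In a matroid, a random fraction of the arms carries the same fraction of the available improvement. Collecting it pays for a larger set of arms, and so on.

The other two prices have equally direct causes. An adaptive adversary can erase the second-order signal, much as the insider of Kyle (1985) hides in the order flow. Against an oblivious adversary, the learner can reuse a few baseline draws, which concentrates its observations at no expected cost.

*Organization.* Section 2 fixes the setting, Section 3 states the results, and Section 4 proves Theorem 1. The appendices prove the supporting lemmas and Theorems 2 and 3.

## 2 Setting and objectives

**Actions.** Let $\mathsf A$ be a real $m\times d$ matrix of rank $m$. An action is a set of $m$ linearly independent columns, identified with its indicator vector. Let $\mathcal X$ be the set of actions, with $|\mathcal X|\ge2$. Examples are all $m$-subsets, one arm from each of $m$ groups, and spanning trees. Write $r(E)$ for the rank of the columns in $E$, and $x(E)=\sum_{i\in E}x_i$. By Edmonds (1970),

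$$
\mathcal P:=\operatorname{conv}\mathcal X=\{x:\ x([d])=m,\ x(E)\le r(E)\text{ for all }E\}.\tag{2.1}
$$

**Protocol.** In round $t$ the learner chooses a distribution on $\mathcal X$ with mean $x_t$, and the environment chooses $\ell_t\in[0,1]^d$. The learner then draws $X_t$ with fresh randomness and observes $\ell_{t,i}$ for $i\in X_t$. Losses are *adaptive* if $\ell_t$ may depend on the past and on the chosen distribution. They are *oblivious* if the sequence is fixed in advance. Let $\mathbb E_t$ condition on everything before the draw, including $\ell_t$. The estimate $\hat\ell_{t,i}=X_{t,i}\ell_{t,i}/x_{t,i}$ satisfies $\mathbb E_t\hat\ell_t=\ell_t$ and $\langle x_t,\hat\ell_t\rangle\le m$.

**Baseline.** The baseline has a known mean $x^c\in\mathcal P$, with sorted coordinates $\delta_j$. We assume coverage: $\delta:=\delta_1>0$.

**Regret and objectives.** Put $\mathcal R_T(x)=\mathbb E\sum_{t\le T}\langle X_t-x,\ell_t\rangle$ and $\mathcal R_T=\max_{Y\in\mathcal X}\mathcal R_T(Y)$. Given $B\in(0,1]$, we minimize $\mathcal R_T$ subject to $\mathcal R_T(x^c)\le B$.

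**Stochastic regime.** Here the $\ell_t$ are i.i.d. with mean $\mu$, independent of the learner's randomness, and may have correlated coordinates. If the optimal action $X^\star$ is unique, let $\Delta$ be the least excess mean loss of another action. For every $X\in\mathcal X$ there is a bijection $\pi:X^\star\setminus X\to X\setminus X^\star$ such that each $X^\star-i+\pi(i)$ is an action (Brualdi, 1969). Hence $\Delta\le1$ and

$$
\langle x-X^\star,\mu\rangle\ge\Delta\,x([d]\setminus X^\star)\qquad(x\in\mathcal P).\tag{2.2}
$$

**Conventions.** Let $\Lambda=C_0\log^2(edT/(\delta B))$ for a sufficiently large universal constant $C_0$. The notation $\widetilde O$ hides fixed powers of $\Lambda$. An event is *negligible* if its probability is at most $(dT\Lambda)^{O(1)}e^{-\Lambda}$. Such an event contributes at most $1$ to any regret.

## 3 Our results

### 3.1 The SEED scheme

The first lemma supplies a sampling rule and a family of feasible bets.

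**Lemma 1 (Sampling and smoothing).**

*(a) For each $x\in\mathcal P$ there is a law $\mathrm{Det}(x)$ on $\mathcal X$ with mean $x$ such that, for all $a\in\mathbb R^d$,*

$$
\mathbb Ee^{\langle a,X\rangle}\le\exp\sum_ix_i(e^{a_i}-1),\qquad \operatorname{Var}\langle a,X\rangle\le\sum_ix_ia_i^2 .
$$

*(b) There is a row-stochastic matrix $W$ with $x^c_iW_{il}=x^c_lW_{li}$ and $W_{il}\le x^c_l$ such that $\mathcal L=\mathrm{Id}-W$ satisfies $x^c+\mathcal L^\top a\in\mathcal P$ whenever $|a_i|\le x_i^c/2$ for all $i$.*

The *ledger* is $\Phi_t=B+\sum_{\tau\le t}\langle x^c-x_\tau,\hat\ell_\tau\rangle$.

> **Algorithm 1: SEED (Self-financed Exploration from Empirical Detection)**
>
> For $w=B,2B,4B,\dots$, play the following *stage*, until round $T$.
>
> 1. **Earn.** Play blocks of lengths $n=1,2,4,\dots$, stopping as soon as $\Phi\ge4w$, even within a block. Each block opens fresh *accounts*, described below. In each round every account proposes a displacement $v_t$. Draw $X_t\sim\mathrm{Det}(x_t)$, where $x_t=x^c+\Lambda^{-1}\sum_{\text{accounts}}v_t$.
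> 2. **Spend.** If $w\ge m$, run a fresh copy of hybrid FTRL until $\Phi<3w$.

**The Prod learner.** Let $\mathcal D\subseteq[0,1]^N$ be compact and convex with $0\in\mathcal D$. Let $\Pi$ be the projection onto $\mathcal D$ for the divergence $\mathrm{KL}(z\|z')=\sum_i(z_i\log(z_i/z_i')-z_i+z_i')$. Given gain vectors $\hat g_t$, the learner $\mathrm{Prod}(\mathcal D,\eta)$ plays

$$
z_1=\Pi(e^{-\Lambda}\mathbf 1),\qquad z_{t+1}=\Pi\big((z_{t,i}(1+\eta\hat g_{t,i}))_i\big).
$$

**The accounts.** A *tier* is a nonempty set $J=\{i:\gamma\le x_i^c<2\gamma\}$ with $\gamma\in\{\delta,2\delta,4\delta,\dots\}$. For each tier put $D=|J|$, $H=\Lambda\sqrt{n/\gamma}$ and

$$
\mathcal D_J=\{(u,y):\ 0\le u\le\mathbf 1_J,\ 0\le y\le x^c,\ x^c+u-y\in\mathcal P\}.
$$

Here $u$ is the mass added to the baseline and $y$ the mass removed, so $\|u\|_1=\|y\|_1$. Each tier has one detector. It also has one explorer and one smoother for each rate $\eta=2^{-i}\delta/\Lambda$, $0\le i\le\lceil\log_2T\rceil$.

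- **Explorer.** Draw a uniform subset $U\subseteq J$ of size $\min\{D,\lfloor w/(8\eta\Lambda^2n)\rfloor\}$. Run $\mathrm{Prod}(\mathcal D_J,\eta)$ on $\hat g_t=(b_t-\hat\ell_t,\ \hat\ell_t)$, where $b_{t,i}=4\eta\mathbf 1\{i\in U\}/x_{t,i}$. Propose $v_t=u_t-y_t$.

- **Smoother.** Run $\mathrm{Prod}(\mathcal D_J,\eta)$ on $\hat g_t=(-W\hat\ell_t,\ \hat\ell_t)$. Propose $v_t=\frac\gamma4(W^\top u_t-y_t)$.

- **Detector.** Let $\psi(z)=z^2/2$ for $|z|\le H$ and $\psi(z)=H|z|-H^2/2$ otherwise. Let $\hat Z_t$ be the running sum of $\mathcal L\hat\ell_t$ in the block, and $a_{t,i}=\psi'(\hat Z_{t-1,i})\mathbf 1\{i\in J\}$. Put
$$
Q_t=\sum_{\tau\le t}\langle a_\tau,\mathcal L\hat\ell_\tau\rangle,\quad
\Theta=\sqrt DH^2+Dn+\frac{4mH}\gamma,\quad
\beta=\min\Big\{\frac\gamma{2H},\frac w{2\Lambda\Theta}\Big\}.
$$
Propose $v_t=-\beta\mathcal L^\top a_t$ until $Q$ first falls below $-\Theta$, and $0$ afterwards.

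Every proposal satisfies $x^c+v_t\in\mathcal P$. For the detector this is Lemma 1(b). The smoother's proposal is the average of the feasible displacements $\frac\gamma2(u_t-y_t)$ and $-\frac\gamma2\mathcal L^\top u_t$. There are at most $\Lambda/2$ accounts, so

$$
x_t\in\mathcal P,\qquad x_t\ge x^c/2,\qquad x_t\ge u_t/\Lambda\ \text{ for each explorer}.\tag{3.1}
$$

### 3.2 Main guarantees

Put $\kappa=\max_j\min\{\sqrt j,m\}/\delta_j$.

**Theorem 1 (Joint guarantees).** *For every action set and baseline of Section 2, SEED satisfies the following.*

1. ***Protection.*** *Under adaptive losses, $\mathcal R_T(x^c)\le B$.*
2. ***Adaptive losses.*** *$\mathcal R_T=\widetilde O\big(\sqrt{T(md+V_{\rm est})}+m^2/\delta\big)$.*
3. ***Oblivious or i.i.d. losses.*** *$\mathcal R_T=\widetilde O\big(\sqrt{T(md+V_{\rm det})}+m^2/\delta\big)$.*
4. ***I.i.d. losses with a unique optimum.*** *$\mathcal R_T=\widetilde O\big((d+\kappa)/\Delta+m^2/\delta\big)$.*

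**Theorem 2 (Oblivious protection).** *A variant of SEED satisfies $\mathcal R_T(x^c)\le B$ and $\mathcal R_T=\widetilde O\big(\sqrt{T(md+V_{\rm sam})}+m^2/\delta\big)$ under all oblivious or i.i.d. losses.*

**Theorem 3 (Matching lower bounds).** *There are universal $c,C>0$ with the following property. Let $\mathcal X$ be all $m$-subsets of $d\ge8m$ arms, let $x^c$ be any covering baseline, and let $T\ge C\log(2d)/\delta$.*

*(a) If a learner has $\mathcal R_T(x^c)\le1$ under all adaptive losses, then $\mathcal R_T\ge c\sqrt{T(md+V_{\rm est})}$ under some adaptive losses.*

*(b) Such a learner also has $\mathcal R_T\ge c\sqrt{T(md+V_{\rm det})}$ under some i.i.d. losses. Moreover, whenever $2m\le j\le d-m$ and $\delta_j\le1/16$, some i.i.d. instance with a unique optimum gives $\mathcal R_T\ge c\min\{\sqrt j,m\}/(\delta_j\Delta)$.*

*(c) If a learner has $\mathcal R_T(x^c)\le1$ under all i.i.d. losses, then $\mathcal R_T\ge c\sqrt{T(md+V_{\rm sam})}$ under some i.i.d. losses.*

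**Remark 1 (Reading the guarantees).** The term $m^2/\delta$ is dominated by the square-root terms once $T\ge m^4/\delta$, and the three rates then match. In the setting of Table 1, protection is free up to logarithms exactly when $\delta$ is at least of order $1$, $m^{-1/2}$ and $m^{-1}$, respectively.

**Remark 2 (No prior knowledge).** SEED knows neither the gap nor the type of losses. To remove the horizon, run it on epochs of length $2^i$ with budgets $B/((i+1)(i+2))$. The bounds hold in an unfinished epoch: pad it with zero losses for parts 1–3, and use monotonicity of stochastic regret for part 4.

## 4 Why SEED works

Within a block, $S$ denotes the sum of the loss vectors so far, and $G=-\sum_t\langle v_t,\hat\ell_t\rangle$ denotes an account's gain so far. The block changes the ledger by $\Lambda^{-1}\sum_{\text{accounts}}G$. Probability statements about a block are conditional on the history at its start.

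### 4.1 The ledger never goes negative

**Lemma 2 (Prod).** *If $|\eta\hat g_{t,i}|\le1/2$, then $\sum_t\langle z_t,\hat g_t\rangle\ge-Ne^{-\Lambda}/\eta$ at all times. With probability at least $1-Ne^{-\Lambda}$, at all times and for all $z\in\mathcal D$,*

$$
\sum_t\langle z_t,\hat g_t\rangle\ge\sum_iz_i\sum_t\mathbb E_t[\hat g_{t,i}-2\eta\hat g_{t,i}^2]-\frac{2\Lambda\|z\|_1+Ne^{-\Lambda}}\eta .
$$

The lemma applies to explorers and smoothers, because $\hat\ell_{t,i}\le2/\delta$, $b_{t,i}\le1$ and $\eta\le\delta/\Lambda$. We claim that every account has $G\ge-w/\Lambda$ at all times.

For the Prod accounts, $2de^{-\Lambda}/\eta\le w/(2\Lambda)$. An explorer also pays its bonus, and (3.1) gives $\sum_t\langle u_t,b_t\rangle\le4\eta\Lambda|U|n\le w/(2\Lambda)$.

For the detector, let $a$ be supported on $J$. Reversibility gives $(\mathcal L^\top a)_l=x_l^c(\mathcal L(a/x^c))_l$. Since $W$ is a contraction on $L^\infty$ and on $L^2(x^c)$,

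$$
|(\mathcal L^\top a)_l|\le\frac{2x^c_l\|a\|_\infty}\gamma,\qquad
\sum_l\frac{(\mathcal L^\top a)_l^2}{x_l^c}\le\frac{4\|a\|_2^2}\gamma.\tag{4.1}
$$

So $Q$ moves by at most $4mH/\gamma\le\The$\Theta$ per round, and $G\ge-2\beta\Theta\ge-w/\Lambda$.

An earning period has at most $\Lambda$ blocks, so the losses of all its accounts lower the ledger by at most $w/2$. A spending round lowers it by at most $m\le w$. By induction, stage $w$ starts with $\Phi\ge w$, keeps $\Phi\ge w/2$, and ends with $\Phi\ge2w$. Unbiasedness gives $\mathcal R_T(x^c)=B-\mathbb E\Phi_T\le B$, which is part 1 of Theorem 1. The same count shows that *earning stops once some account has $G\ge5\Lambda w$.*

### 4.2 What each account earns

For $(u,y)\in\mathcal D_J$, define

$$
\mathrm{val}(u,y)=\langle y-u,S\rangle-\frac{4\Lambda\|u\|_1}\eta-4\eta n\sum_l\frac{y_l}{x_l^c}.
$$

We have $\mathbb E_t\hat\ell_{t,l}^2\le2/x_l^c$ and $\mathbb E_t(b_{t,i}-\hat\ell_{t,i})^2\le2/x_{t,i}$. Smoothing removes the dependence on coverage, since Lemma 1 gives

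$$
\mathbb E_t(W\hat\ell_t)_i^2\le1+\sum_lW_{il}^2/x_{t,l}\le3.\tag{4.2}
$$

By Lemma 2, outside a negligible event and for all $(u,y)\in\mathcal D_J$,

$$
\text{explorer:}\qquad G\ge\mathrm{val}(u,y)-4\eta\sum_t\sum_{i\notin U}\frac{u_i}{x_{t,i}}-w,\tag{4.3}
$$

$$
\text{smoother:}\qquad \frac{4G}\gamma\ge\mathrm{val}(u,y)+\langle u,\mathcal LS\rangle-6\eta n\|u\|_1-w.\tag{4.4}
$$

Both bounds hold under adaptive losses. The smoother's bias is $\mathcal LS$, and the detector profits from exactly this bias.

**Lemma 3 (Detection).** *Suppose that the losses are oblivious and $H\ge\Lambda^3/\delta$. Outside a negligible event, throughout the block,*

$$
Q\ge\frac18\sum_{i\in J}\psi\big((\mathcal LS)_i\big)-\Theta .
$$

*In particular, the detector never stops betting.*

Bounding each coordinate's noise separately would lose $DH^2$ here. The term $\sqrt DH^2$ in $\Theta$ is the source of $V_{\rm det}$.

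### 4.3 A beatable baseline ends the earning period

The next lemma divides an improvement among the entering arms so that any subset of them collects at least its share.

**Lemma 4 (Exchange).** *Let $Y\in\mathcal X$ and $c\in\mathbb R^d$. There is $\phi\in\mathbb R^Y$ with $\phi(Y)=\langle x^c-Y,c\rangle$ and the following property. For $I\subseteq Y$, put $u_i=(1-x_i^c)\mathbf 1\{i\in I\}$. Then some $y$ vanishing on $Y$ satisfies $0\le y\le x^c$, $x^c+u-y\in\mathcal P$ and $\langle y-u,c\rangle\ge\phi(I)$.*

**Lemma 5 (Progress).** *Fix $Y\in\mathcal X$ and let $M=x^c([d]\setminus Y)\le m$. Put $V=V_{\rm est}$ for adaptive losses and $V=\min\{V_{\rm det},M\kappa\}$ for oblivious losses. Outside a negligible event, some account has $G\ge5\Lambda w$ at any time in a block at which*

$$
A:=\langle x^c-Y,S\rangle\ge\Lambda^4\Big(w+m^2/\delta+\sqrt{n(Md+V)}\Big).\tag{4.5}
$$

**Proof.** *Choosing a scale.* Apply Lemma 4 with $c_l=S_l-\mathbf 1\{l\notin Y\}A/(2dx_l^c)$. Then $\phi(Y)\ge A/2$. Write $\bar u_i=1-x_i^c$, so that $\bar u(Y)=M$. Taking $I=\{i\}$ in the lemma shows that $\phi_i\le n\bar u_i$.

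Arms with $\phi_i\le\bar u_iA/(4M)$ contribute at most $A/4$ to $\phi(Y)$. Group the others by tier and by the dyadic size of $\phi_i/\bar u_i\in[1,n]$. There are at most $\Lambda/8$ groups. We thus obtain a tier $J$, a set $I\subseteq J\cap Y$ and a number $s\in[A/(4M),n]$ such that $\phi_i\ge s\bar u_i$ on $I$, and such that $k=\bar u(I)$ satisfies $ks\ge A/\Lambda$. Note that $k\le\min\{D,M\}$. By (4.5),

$$
s\ge\Lambda^3m/\delta,\qquad ks\ge\Lambda^3w,\qquad ks^2\ge\Lambda^6nd,\qquad (ks)^2\ge\Lambda^4H^2\gamma V.\tag{4.6}
$$

Choose the rate $\eta\in[32\Lambda/s,64\Lambda/s)$, which is on the grid. Since $sA\ge\Lambda^8nd/4$, we have $4\eta n\le A/(2d)$. For every $I'\subseteq I$, the pair given by Lemma 4 therefore lies in $\mathcal D_J$ and satisfies

$$
\mathrm{val}(u,y)\ge\tfrac78s\,\bar u(I').\tag{4.7}
$$

*Case 1: $s\ge H$, so single arms are visible.* Take $I'=I$ in (4.3). Its double-sum term is at most $8\eta nk/\gamma\le ks/8$. Hence $G\ge\frac34ks-w\ge5\Lambda w$.

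Since $\delta_D<2\gamma$, we have $\gamma V_{\rm est}\ge k^2/2$. For $V=V_{\rm est}$, (4.6) therefore always places us in Case 1.

Assume from now on that the losses are oblivious and $s<H$. Then $\gamma V\ge\frac k2\min\{\sqrt D,m\}$, so (4.6) gives $ks^2\ge\frac12\Lambda^4H^2\min\{\sqrt D,m\}$. As $k\le m$ and $s<H$, the minimum must be $\sqrt D$. Thus

$$
ks^2\ge\tfrac12\Lambda^4\sqrt DH^2,\qquad k\ge\Lambda^4/2.\tag{4.8}
$$

*Case 2: $|U|k/D\ge8\Lambda$, so the stake pays for exploration.* For each prefix of the block, the set $I$ is determined by the losses and is independent of $U$. The Chernoff bound for sampling without replacement (Hoeffding, 1963) gives $k':=\bar u(I\cap U)\ge k|U|/(2D)$, except with probability $e^{-\Lambda}$. Taking $I'=I\cap U$ in (4.3) yields $G\ge\frac78k's-w$.

If $U=J$, then $k's=ks\ge\Lambda^3w$. Otherwise $|U|\ge w/(16\eta\Lambda^2n)$, and

$$
k's\ge\frac{ks^2\,w}{2048\Lambda^3nD}\ge\Lambda^2w .
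$$

In both situations $G\ge5\Lambda w$.

*Case 3: $|U|k/D<8\Lambda$, so seed money is needed.* Now $|U|<D$, and hence

$$
w<8\eta\Lambda^2n(|U|+1)\le72\eta\Lambda^3nD/k\le\Lambda^5nD/(ks).\tag{4.9}
$$

By (4.8) and $s<H$, we have $\gamma(ks^2)^2/(Hs)\ge\Lambda^8\gamma DH^2/4=\Lambda^{10}nD/4$. Dividing by $ks$ and using (4.9) gives

$$
\gamma ks^2/H\ge\Lambda^5w/4.\tag{4.10}
$$

Take the pair $(u,y)$ for $I'=I$. Suppose first that $\langle u,\mathcal LS\rangle\ge-ks/2$. Since $s^2\ge\Lambda^6n$, we have $6\eta nk\le ks/8$. Then (4.4) and (4.7) give $4G/\gamma\ge ks/4-w\ge ks/8$. By (4.10) and $s<H$, the smoother has $G\ge5\Lambda w$.

Otherwise $\sum_iu_i|(\mathcal LS)_i|\ge ks/2$. Since $u_i\le1$, Jensen's inequality gives

$$
\sum_{i\in J}\psi((\mathcal LS)_i)\ge k\psi(s/2)=ks^2/8 .
$$

Also $H>s\ge\Lambda^3m/\delta$. So Lemma 3 applies, and $\Theta\le2\sqrt DH^2+nd\le5ks^2/\Lambda^4$. It follows that $Q\ge ks^2/128$. By (4.10), the detector has

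$$
G=\beta Q\ge\min\Big\{\frac{\gamma ks^2}{256H},\ \frac{w\,ks^2}{256\Lambda\Theta}\Big\}\ge5\Lambda w.\qquad\blacksquare
$$

### 4.4 From blocks to the three learning guarantees

For spending periods we use the following result of Hu et al. (2026a, Appendix G, Step 5, and Appendix J), which builds on Zimmert et al. (2019).

**Fact.** *A fresh run of hybrid FTRL, with means $x_t$, admits a nonnegative nondecreasing process $C_n\ge\max_{x\in\mathcal P}\sum_{t\le n}\langle x_t-x,\hat\ell_t\rangle$. Under adaptive losses, for every $Y\in\mathcal X$ and with $f(z)=z(1-\log z)$,*

$$
\mathbb EC_T\le116m+\sum_{t\le T}\frac{25}{\sqrt t}\Big[\sum_{i\notin Y}\sqrt{\mathbb Ex_{t,i}}+\sum_{i\in Y}f(1-\mathbb Ex_{t,i})\Big].
$$

Let $\rho_t=\mathbb Ex_t([d]\setminus Y)\le m$. Since $f(z)\le2\sqrt z$, the bracket is at most $3\sqrt{d\rho_t}$. Thus $\mathbb EC_T=O(\sqrt{mdT})$.

In the setting of part 4, take $Y=X^\star$. Then $\Delta\sum_t\rho_t\le\mathbb EC_T$ by (2.2), and Cauchy–Schwarz gives $\mathbb EC_T=O(d\log(eT)/\Delta)$.

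Let $\bar C$ denote the applicable bound. By monotonicity it controls each spending period, conditionally on its start, if we continue the run to $T$ rounds in the analysis.

A stage with $w\ge m$ ends only if spending loses more than $w$. This requires $w<mT$, so there are at most $\Lambda$ stages. It has probability at most $\bar C/w$ by Markov's inequality. The last stake therefore satisfies $\mathbb Ew_{\max}\le2m+2\Lambda\bar C$.

Spending periods contribute at most $\Lambda\bar C$ to the regret. Earning periods lower the ledger by at most $w_{\max}$ in total. Hence

$$
\mathcal R_T(Y)\le\Lambda\bar C+\mathbb Ew_{\max}+\mathbb E\sum_{t\text{ earning}}\langle x^c-Y,\ell_t\rangle.\tag{4.11}
$$

By Lemma 5, inequality (4.5) fails before the last round of each block, and that round adds at most $m$. There are at most $\Lambda^2$ blocks, each with $n\le T$. This proves parts 2 and 3. The i.i.d. case follows by conditioning on the losses.

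For part 4, let $Y=X^\star$ and $g=\langle x^c-X^\star,\mu\rangle\ge\Delta M$. The last term of (4.11) is $g$ times the expected number of earning rounds. By Hoeffding's inequality, outside a negligible event, every interval of length $n$ has $A\ge ng-M\sqrt{2n\Lambda}$. A block that is completed without ending the earning period must then satisfy

$$
ng\le\Lambda^4\Big(w+m^2/\delta+2\sqrt{ng(d+\kappa)/\Delta}\Big).
$$

So $ng=\widetilde O(w+m^2/\delta+(d+\kappa)/\Delta)$. An earning period lasts at most $4n+1$ rounds, where $n$ is the length of its longest such block, or $0$ if there is none. Summing over stages proves part 4. $\blacksquare$

## 5 Discussion

Unconstrained semi-bandits have the same minimax rate under i.i.d., oblivious and adaptive losses. Baseline protection separates the adaptive case from the other two by a polynomial factor. The two guarantees also interact. Insuring the baseline against an adaptive adversary raises the worst-case i.i.d. regret from the sampling rate to the detection rate.

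Some exchange structure is necessary. Two disjoint actions, each with one loss shared by its $m$ arms, form a two-armed bandit scaled by $m$. There the price is $m\sqrt{T/\delta}$ even under i.i.d. losses.

Our protection holds in expectation, and our lower bounds are for $m$-subsets. We have not optimized the running time, the term $m^2/\delta$, or the logarithmic factors, which are larger than DUET's.

**Future work.** Real representability enters only through Lemma 1, so extending that lemma would extend the upper bounds to all matroids. The prices for matchings and paths are open.

## Appendix A. Matroid geometry

**Role.** Lemmas 1 and 4 make the bets feasible and the gains divisible. **Proof idea.** Represent a mean by a projection matrix, and split an improvement using submodularity.

**Proof of Lemma 1.** For $\theta\in\mathbb R^d$, let $K_\theta$ be the orthogonal projection onto the row space of $\mathsf A\operatorname{diag}(e^{\theta/2})$. By Cauchy–Binet,

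$$
\log\det(\mathsf A\operatorname{diag}(e^\theta)\mathsf A^\top)=\log\sum_{X\in\mathcal X}\det(\mathsf A_X)^2e^{\langle\theta,X\rangle}.
$$

The gradient of the left side is the diagonal of $K_\theta$. The gradient of the log-partition function on the right ranges over the relative interior of $\mathcal P$. Taking limits, every $x\in\mathcal P$ is the diagonal of a rank-$m$ orthogonal projection $K$ with $\operatorname{rank}K_{EE}\le r(E)$ for all $E$.

(a) Write $K=O^\top O$ with $OO^\top=\mathrm{Id}_m$, and give each $m$-set $X$ probability $\det K_{XX}$. This law is supported on $\mathcal X$. By Cauchy–Binet,

$$
\mathbb Ee^{\langle a,X\rangle}=\det(O\operatorname{diag}(e^a)O^\top)\le\exp\operatorname{tr}(O\operatorname{diag}(e^a)O^\top-\mathrm{Id}_m)=\exp\sum_ix_i(e^{a_i}-1).
$$

Expanding the logarithms at $a=0$ gives the mean and the variance bound.

(b) Take $K$ for $x^c$ and put $W_{il}=K_{il}^2/x_i^c$. This matrix is row-stochastic because $K^2=K$, and reversible by symmetry. Positive semidefiniteness gives $W_{il}\le x_l^c$. If $|a_i|\le x_i^c/2$, then

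$$
(\mathcal L^\top a)(E)\le\frac12\sum_ix_i^c|(\mathcal L\mathbf 1_E)_i|=\sum_{i\in E,\,l\notin E}K_{il}^2=\operatorname{tr}(K_{EE}-K_{EE}^2)\le r(E)-x^c(E).
$$

The last step applies $\lambda-\lambda^2\le1-\lambda$ to the nonzero eigenvalues of $K_{EE}$, of which there are at most $r(E)$. Finally $(\mathcal L^\top a)([d])=0$, so (2.1) gives the claim. $\blacksquare$

**Proof of Lemma 4.** The assertions are preserved under convex combinations, so assume that $x^c$ is an action $X$. For $I\subseteq Y\setminus X$, greedily complete $I\cup(X\cap Y)$ to an action, using $X\setminus Y$ in increasing order of $c$. Let $y$ indicate the $|I|$ elements left out, and put $F(I)=\langle y,c\rangle$.

Let $X_\tau=(X\cap Y)\cup\{l\in X\setminus Y:c_l\le\tau\}$. The greedy procedure leaves out $|X_\tau|+|I|-r(I\cup X_\tau)$ elements of cost at most $\tau$. So, for $\tau_0<\min_lc_l$,

$$
F(I)=\tau_0|I|+\int_{\tau_0}^\infty\big(r(I\cup X_\tau)-|X_\tau|\big)\,d\tau .
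$$

Thus $F$ is submodular, with $F(\emptyset)=0$ and $F(Y\setminus X)=c(X\setminus Y)$.

Order $Y\setminus X$ arbitrarily, and let $f_i$ be the increment of $F$ when $i$ joins its predecessors. Submodularity gives $f(I)\le F(I)$, with equality for $I=Y\setminus X$. Put $\phi_i=f_i-c_i$ on $Y\setminus X$ and $\phi_i=0$ on $X\cap Y$. For a general $I\subseteq Y$, use the $y$ constructed for $I\setminus X$. $\blacksquare$

## Appendix B. Bounds for the accounts

**Role.** These are the probabilistic inputs to Lemma 5. **Proof idea.** Apply Ville's inequality to suitable supermartingales. For the detector, the squared noise cancels and only martingale terms remain.

**Proof of Lemma 2.** The generalized Pythagorean inequality gives, for $z\in\mathcal D$,

$$
\mathrm{KL}(z\|z_{t+1})\le\mathrm{KL}(z\|z_t)-\sum_iz_i\log(1+\eta\hat g_{t,i})+\eta\langle z_t,\hat g_t\rangle .
$$

It also gives $\mathrm{KL}(z\|z_1)\le\Lambda\|z\|_1+Ne^{-\Lambda}$. Telescoping,

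$$
\eta\sum_t\langle z_t,\hat g_t\rangle\ge\sum_iz_i\sum_t\log(1+\eta\hat g_{t,i})-\Lambda\|z\|_1-Ne^{-\Lambda}.
$$

Taking $z=0$ proves the first claim. For $|a|\le1/2$ we have $(1+a)^{-1}\le1-a+2a^2$. Hence

$$
\prod_t(1+\eta\hat g_{t,i})^{-1}\exp\big(\eta\,\mathbb E_t[\hat g_{t,i}-2\eta\hat g_{t,i}^2]\big)
$$

is a supermartingale. Ville's inequality at level $e^\Lambda$ and a union bound over $i$ prove the second claim. $\blacksquare$

**Proof of Lemma 3.** Write $h_\tau=\mathcal L\ell_\tau\in[-1,1]^d$, $\hat h_\tau=\mathcal L\hat\ell_\tau$, $\xi_\tau=\hat h_\tau-h_\tau$ and $\Xi_t=\sum_{\tau\le t}\xi_\tau$. Set $\xi_\tau=0$ after the block stops. The hypothesis on $H$ implies $n\ge\Lambda^4/\gamma$.

*Step 1: a martingale bound.* Let $a$ be supported on $J$ with $\|a\|_\infty\le\gamma/4$. By (3.1) and (4.1), the coefficients $(\mathcal L^\top a)_l\ell_{\tau,l}/x_{\tau,l}$ lie in $[-1,1]$. Lemma 1(a), (4.1) and $e^z-1-z\le z^2$ then give

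$$
\mathbb E_\tau e^{\langle a,\xi_\tau\rangle}\le e^{8\|a\|_2^2/\gamma}.
$$

Let $a'_\tau$ be predictable and supported on $J$, with $\|a'_\tau\|_2\le R$ for a deterministic $R$. Apply the display to $\pm\sqrt{\Lambda\gamma/n}\,a'_\tau/R$ and use Ville's inequality. With probability at least $1-2e^{-\Lambda}$,

$$
\max_{t\le n}\Big|\sum_{\tau\le t}\langle a'_\tau,\xi_\tau\rangle\Big|\le R\nu,\qquad\nu:=9H/\sqrt\Lambda .\tag{B.1}
$$

In particular, we may assume $|\Xi_{t,i}|\le\nu\le H/4$ for all $t$ and $i\in J$.

Also $\hat h_{\tau,i}^2\le4/\delta^2$, and $\mathbb E_\tau\hat h_{\tau,i}^2\le5/\gamma$ by (4.2). Using $e^z\le1+2z$ on $[0,1]$, we may likewise assume

$$
\sum_\tau\hat h_{\tau,i}^2\le10n/\gamma+4\Lambda/\delta^2\le H^2/32\qquad(i\in J).
$$

*Step 2: large coordinates.* Fix $t$. Let $Z=\sum_{\tau\le t}h_\tau$ and $F=\{i\in J:|Z_i|\le H/2\}$. Both are deterministic, because the losses are oblivious. Since $\psi'$ is $1$-Lipschitz,

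$$
Q_t\ge\sum_{i\in J}\Big[\psi(\hat Z_{t,i})-\frac12\sum_{\tau\le t}\hat h_{\tau,i}^2\Big].
$$

For $i\in J\setminus F$ we have $|\hat Z_{t,i}|\ge|Z_i|/2$ and $\psi(Z_i)\ge H^2/8$. The bracket is then at least $\psi(Z_i)/4-H^2/64\ge\psi(Z_i)/8$.

*Step 3: small coordinates.* For $i\in F$ we have $|\hat Z_{t,i}|\le H$, so the bracket equals $\sum_{\sigma<\tau\le t}\hat h_{\sigma,i}\hat h_{\tau,i}$. Restrict inner products and norms to $F$. These brackets sum to

$$
\sum_{\sigma<\tau}\langle h_\sigma,h_\tau\rangle+\sum_\tau\langle Z-h_\tau,\xi_\tau\rangle+\sum_\tau\langle\Xi_{\tau-1},\xi_\tau\rangle .
$$

The first sum is at least $\frac12\|Z\|^2-\frac12Dn$. Apply (B.1) to the second with $R=\|Z\|+\sqrt D$. Apply it to the third with $R=\sqrt D\nu$, after clipping the coordinates of $\Xi_{\tau-1}$ at $\pm\nu$, which has no effect on our event. The total is at least

$$
\tfrac14\|Z\|^2-Dn-3\sqrt D\nu^2\ge\tfrac12\sum_{i\in F}\psi(Z_i)-\Theta .
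$$

A union bound over $t$ completes the proof. $\blacksquare$

## Appendix C. Proof of Theorem 2

**Role.** This gives the sampling rate. **Proof idea.** A few baseline draws, reused in every round, provide the seed money in place of the detector.

**The variant.** Before play, for each $p=1,2,4,\dots$ with $p\le1/\delta$, draw a *pool* of $p$ independent actions from $\mathrm{Det}(x^c)$. Let $\bar X_p$ be their average, and put

$$
\tilde x=x^c+\Lambda^{-1}\sum_p(\bar X_p-x^c).
$$

Run SEED with three changes.

1. Keep the ledger against $\tilde x$.
2. While earning, play $x_t=\tilde x+\Lambda^{-1}\sum v_t$. The existing accounts are still defined through $x^c$.
3. Add an account that runs $\mathrm{Prod}([0,1],1/(4m\sqrt n))$ on $\hat g_t=\langle\tilde x-x^c,\hat\ell_t\rangle$ and proposes $v_t=z_t(x^c-\tilde x)$.

Pools and accounts together number at most $\Lambda/2$. So $x_t$ is a convex combination of $x^c$ with weight at least $1/2$, each $\bar X_p$ with weight at least $1/(2\Lambda)$, and the original points $x^c+v_t$ with weight $1/\Lambda$. Thus (3.1) still holds. Moreover $x_t\ge\tilde x/2$, which gives $|\hat g_t|\le2m$.

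By Lemma 2, the new account always has $G\ge-w/\Lambda$. Outside a negligible event it has $G\ge\langle\tilde x-x^c,S\rangle-9\Lambda m\sqrt n$.

**Protection.** Section 4.1 gives $\mathbb E\sum_t\langle x_t-\tilde x,\ell_t\rangle\le B$. The losses are fixed and $\mathbb E\tilde x=x^c$, so $\mathcal R_T(x^c)\le B$.

**Progress.** We show that Lemma 5 now holds with $V=V_{\rm sam}$. Case 1 is unchanged. Since $\gamma V_{\rm sam}\ge k/2$, (4.6) gives $ks^2\ge\Lambda^4H^2/2$. If $s<H$, then $k\ge\Lambda^4/2$, so Case 2 and (4.9) are also unchanged. In Case 3, (4.6) and (4.9) give $w\le s/\Lambda$.

Let $p$ be the least power of two with $p\gamma k\ge8\Lambda$. Then $p\gamma\le1$ and $p\le1+16\Lambda/(\gamma k)$. Let $I'$ consist of the arms of $I$ that occur in pool $p$. By Lemma 1(a), the pool avoids a set $E\subseteq J$ with probability at most $e^{-p\gamma|E|}$. Expanding the product below therefore gives

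$$
\mathbb Ee^{-\bar u(I')}=\mathbb E\prod_{i\in I}\big(e^{-\bar u_i}+(1-e^{-\bar u_i})\mathbf 1\{i\notin I'\}\big)\le\prod_{i\in I}\big(1-(1-e^{-\bar u_i})(1-e^{-p\gamma})\big)\le e^{-p\gamma k/4}.
$$

Hence $\bar u(I')\ge\Lambda$, except with probability $e^{-\Lambda}$. A union bound makes this hold for all intervals and block lengths at once, so it does not matter that block boundaries depend on the pools.

On $I'$ we have $x_{t,i}\ge1/(2\Lambda p)$. The bounds $s^2\ge\Lambda^6n$ and $s^2\ge\Lambda^6n/(2\gamma k)$ give $8\eta n\Lambda p\le s/8$. By (4.3) and (4.7), the explorer has $G\ge\frac34\Lambda s-w\ge5\Lambda w$.

**Regret.** Inequality (4.11) holds with $\tilde x$ in place of $x^c$. Before the last round of a block, (4.5) fails and the new account ensures $\langle\tilde x-x^c,S\rangle\le5\Lambda w+9\Lambda m\sqrt n$. Summing over blocks proves the theorem. $\blacksquare$

## Appendix D. Proof of Theorem 3

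**Role.** This shows that each price is necessary. **Proof idea.** Protection against i.i.d. losses caps the total number of plays of rare arms. Protection against adaptive losses caps the plays of each rare arm separately.

All losses below are conditionally independent Bernoulli variables, with mean $1/2$ unless stated otherwise. Let $N_i$ count the plays of arm $i$. We take $x_t$ to be the conditional mean of $X_t$ given past actions and observations.

**Step 1: the unprotected term.** We include the standard argument. Mark each arm independently with probability $m/d$. Give marked arms mean $1/2-\epsilon$, where $\epsilon=\frac1{16}\sqrt{d/(mT)}$. This is at most $1/16$ because $T\ge1/\delta\ge d/m$.

Let $n_i=\mathbb E[N_i\mid i\text{ unmarked}]$, so that $\sum_in_i\le2mT$. Pinsker's inequality gives $\mathbb E[N_i\mid i\text{ marked}]\le n_i+T\epsilon\sqrt{2n_i}$. The expected number of plays of marked arms is therefore at most $3mT/8$. The best action contains at least $m/2$ marked arms on average. Some instance thus has regret at least $\epsilon mT/8=\Omega(\sqrt{mdT})$.

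It remains to treat each index $j$ in the three maxima. We may assume $j\le d-m$, at the cost of a constant factor. Put $\gamma=\delta_j$ and $k=\min\{j,m\}$. If $\gamma>1/16$, the corresponding term is at most $16m^2\le2md$, and Step 1 suffices. So assume $\gamma\le1/16$, and call the $j$ least covered arms *rare*.

**Step 2: sampling, part (c).** Give the rare arms mean $1/2+\epsilon$, with $\epsilon=1/(12\sqrt{k\gamma T})$. Protection bounds their expected total plays by $j\gamma T+1/\epsilon$. The set $E$ of the $k$ rare arms with fewest expected plays therefore has $\mathbb EN(E)\le2k\gamma T$. So $N(E)\le kT/2$ with probability at least $3/4$.

Now change the means on $E$ to $1/2-\epsilon$. The relative entropy between the two laws is at most $2k\gamma T\cdot16\epsilon^2=2/9$. By Pinsker's inequality, $N(E)\le kT/2$ retains probability at least $5/12$. The regret is $\Omega(\epsilon kT)=\Omega(\sqrt{kT/\gamma})$.

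**Step 3: adaptive protection prevents concentration.** Let $\mathbb P_0$ be the law of the actions and observations when all means are $1/2$. Put $n=\lfloor8\gamma T\rfloor\le T/2$. Let $\mathcal E$ be the event that $N_i\le n$ for every rare arm. We claim that a learner protected against adaptive losses has

$$
\mathbb P_0(\mathcal E)\ge0.8.\tag{D.1}
$$

Let $\Sigma=\sum_t\sum_{i\text{ rare}}x_{t,i}\mathbf 1\{x_{t,i}>2\gamma\}$. Consider the adversary that gives mean $1/2+\theta$, with $\theta=1/400$, to the rare arms with $x_{t,i}>2\gamma$. Call the resulting law $\mathbb P_1$.

The baseline regret is at least $\theta\,\mathbb E_1\Sigma/2$, so $\mathbb E_1\Sigma\le800$. Then $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le4\theta^2\,\mathbb E_1\Sigma\le0.02$. The inequalities of Pinsker and Markov give

$$
\mathbb P_0(\Sigma>\gamma T)\le0.1+800/(\gamma T)\le0.15 .
$$

On the complementary event, $\sum_tx_{t,i}\le3\gamma T$ for every rare arm. Also $\mathbb E_0\exp(N_i-2\sum_tx_{t,i})\le1$. So with probability at least $0.95$, all arms have $N_i\le2\sum_tx_{t,i}+\log(20d)$. This proves (D.1).

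**Step 4: detection, part (b).** For $j=1$, Step 2 suffices. Otherwise form $k'=\min\{m,\lfloor j/2\rfloor\}\ge k/3$ disjoint groups of rare arms, each consisting of $h=\lfloor j/(2k')\rfloor\ge j/(4k')$ disjoint pairs. Independently in each group, choose a pair and an order for it uniformly at random. Give its two arms means $1/2-\epsilon$ and $1/2+\epsilon$, where

$$
8n\epsilon^2=\tfrac1{10}\min\{1,\sqrt j/k\}.
$$

Generate each arm's successive observations in advance. The event $\mathcal E$ depends on the rare arms only through their first $n$ observations. The law of these observations under the random instance satisfies, relative to the null,

$$
1+\chi^2=\Big(1+\frac1h\Big[\frac{(1+4\epsilon^2)^{2n}+(1-4\epsilon^2)^{2n}}2-1\Big]\Big)^{k'}\le\exp\Big(\frac{k'}h(8n\epsilon^2)^2\Big)\le e^{0.04}.
$$

The total variation distance is at most $0.11$. By (D.1), $\mathcal E$ has probability at least $0.69$ under some instance. On that instance,

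$$
\mathcal R_T\ge0.69\,\epsilon k'T/2=\Omega\Big(\sqrt{k\min\{\sqrt j,m\}\,T/\gamma}\Big).
$$

If $j\ge2m$, then $k'=m$. The optimum is then unique with $\Delta=\epsilon$, and the same bound reads $\Omega(\min\{\sqrt j,m\}/(\gamma\Delta))$.

**Step 5: estimation, part (a).** Draw independent marks $Z_i\sim\mathrm{Bernoulli}(p)$ for the rare arms, with $p=k/(8j)\le1/8$. Put $\epsilon=1/\sqrt{40n}$. The adversary maintains numbers $\pi_i$, initially equal to $p$, and gives rare arm $i$ the mean

$$
1/2-\epsilon(Z_i-\pi_i).
$$

When the learner observes loss $\ell$ on arm $i$, the adversary multiplies $\pi_i$ by $1+2\epsilon(1-\pi_i)(1-2\ell)$.

By induction and Bayes' rule, the marks remain conditionally independent given the observations, with posterior means $\pi_i$. Every observed loss is therefore a fresh fair bit. The learner's view has law exactly $\mathbb P_0$, and its expected loss is $mT/2$.

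Let $|Z|$ be the number of marks. If $|Z|\le m$, let $Y$ consist of the marked arms, completed by arms that are not rare. Otherwise let $Y$ contain no rare arm. The regret to $Y$, averaged over the marks, is

$$
\epsilon\sum_t\sum_{i\text{ rare}}\mathbb E\big[Z_i(1-\pi_{t,i})\mathbf 1\{|Z|\le m\}\big].
$$

Let $\bar\pi_{t,i}$ be $\pi_{t,i}$ frozen after $n$ observations of arm $i$. Each observation multiplies the conditional second moment by at most $1+4\epsilon^2$, so $\mathbb E\bar\pi_{t,i}^2\le1.2p^2$. The expectation in the last display is at least

$$
p-\mathbb E[Z_i\bar\pi_{t,i}]-\mathbb E[Z_i\mathbf 1\{N_i>n\}]-\mathbb E[Z_i\mathbf 1\{|Z|>m\}].
$$

The first subtracted term equals $\mathbb E\bar\pi_{t,i}^2\le0.15p$. For the second, condition on the history just before the $(n+1)$-st observation of arm $i$. By Cauchy–Schwarz and (D.1), it equals

$$
\mathbb E[\bar\pi_{T,i}\mathbf 1\{N_i>n\}]\le\sqrt{1.2p^2\cdot0.2}\le0.49p .
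$$

The third is at most $p/8$, by Markov's inequality for the other marks.

The average regret is thus at least $\epsilon Tjp/5=\Omega(k\sqrt{T/\gamma})$. For each fixed value of the marks, $Y$ is a fixed action and the losses are adaptive in the sense of Section 2. Some value attains the average, which completes the proof. $\blacksquare$
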